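\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\F}{\mathbf F}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\re}{Re}

\title{A Stopping Rule for the Sparse FFT\\ of Non-negative Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plonka and Wannenwetsch showed that a vector $\x\in\R^N_+$, $N=2^J$, of unknown support length $m$ can be computed deterministically from $\cO(m\log(N/m))$ Fourier samples with $\cO(m\log m\log(N/m))$ operations. We give a short proof of this result, with the smaller bounds of $4m$ samples and $\cO(m\log N)$ operations. The algorithm computes two short inverse FFTs and doubles their length until the results agree in modulus. By the equality case of the triangle inequality, the first result then lists the nonzero entries of $\x$, and the phases of the second give their positions. A variant with the original complexity is proved to be stable under bounded noise.
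\end{abstract}

\section{Introduction}

The radix-2 FFT recovers a vector of length $N=2^J$ from its discrete Fourier transform in $\cO(N\log N)$ operations. Much less work is needed if the vector vanishes outside an interval of length $m\ll N$. When $m$ is known and the data are exact, fewer than $4m$ samples and $\cO(m\log m)$ operations suffice, including one evaluation of a phase \cite{PW16}.

For non-negative vectors, Plonka and Wannenwetsch \cite{PW17} removed the assumption that $m$ is known. Their main result is a deterministic algorithm that receives no information about the support, reads $\cO(m\log(N/m))$ samples and takes $\cO(m\log m\log(N/m))$ operations, and never more than $\cO(N\log N)$. Here each logarithm is understood to be at least $1$. The proof constructs the periodizations of $\x$ of lengths $1,2,\dots,N$, each from the preceding one. It follows the support interval through all levels and distinguishes long from short intervals. For a short interval, which may wrap around, it selects a subsystem of the Fourier equations and factorizes its matrix. The later algorithms for reflected block supports \cite{BP18} and for general sparse vectors \cite{PWCL18,PvW20} retain this level-by-level construction.

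We prove the result without that construction. Our algorithm only asks whether two positive entries of $\x$ have congruent indices modulo $M$, and it doubles $M$ until the answer is no. Nothing has to be passed from one level to the next, and no support interval is ever computed. Besides the usual FFT, the proof needs the two elementary identities (\ref{alias}) and (\ref{defect}).

The tools have clear precedents. Lawlor, Wang and Christlieb \cite[Section 2]{LWC13} compare a shifted and an unshifted short transform, using the moduli to detect collisions and the phases to find positions. For the use of phases see also \cite{HIKP12}. With complex coefficients, equal moduli for one shift do not exclude a collision, so their test uses several shifts or a generic one. They note that one suitable shift detects a collision of exactly two real coefficients. Formula (\ref{alias}), and the equality of the moduli for a short support, also appear in \cite[Theorem 4.1]{PW16} and its proof. In a randomized algorithm for sparse convolution, Bringmann, Fischer and Nakos \cite[Lemma 4]{BFN22} combine doubling with an exact collision test for non-negative vectors, namely equality in the Cauchy--Schwarz inequality for three moments. Our test is a Fourier counterpart of theirs. What we add is the observation that non-negativity makes the modulus test exact with a single shift, and that this alone yields the result of \cite{PW17}.

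The rest of this section sets up the notation. Section 2 contains the algorithm and the whole proof. Section 3, which is not needed for the main result, treats noisy data.

\subsection{Notations}

Let $N=2^J$ with $J\ge1$, and write $\log$ for $\log_2$. We put $\omega_M:=\mathrm e^{-2\pi\mathrm i/M}$ and $\F_M:=(\omega_M^{pr})_{p,r=0}^{M-1}$. The Fourier transform of $\x=(x_k)_{k=0}^{N-1}\in\R_+^N$ is $\widehat\x:=\F_N\x$, with indices read modulo $N$. The \emph{support length} of $\x$ is the least $m\ge1$ such that, for some $\mu$, all nonzero entries have their indices in
\[
I=\{(\mu+\ell)\bmod N:\ \ell=0,\dots,m-1\}.
\]

We count exact arithmetical operations, comparisons and index operations. As in \cite{PW17}, the powers of $\omega_N$ are available as constants. An output vector is given by its nonzero entries and their indices.

For a divisor $M$ of $N$ and an integer shift $s$, one inverse FFT of length $M$ yields
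\[
\z^{(M,s)}:=\F_M^{-1}\,(\widehat x_{s+pN/M})_{p=0}^{M-1}.
\]
This vector is described by the standard aliasing formula.

\begin{lemma}\label{lem}
For $r=0,\dots,M-1$ we have
\begin{equation}\label{alias}
z_r^{(M,s)}=\sum_{k\equiv r\ (\mathrm{mod}\,M)}x_k\,\omega_N^{sk}.
\end{equation}
\end{lemma}

\begin{proof}
If $\F_M$ is applied to the vector of right-hand sides, the $p$-th entry of the result is
$\sum_{k=0}^{N-1}x_k\,\omega_N^{sk}\,\omega_M^{pk}=\widehat x_{s+pN/M}$.
\end{proof}

\section{Sparse FFT with a stopping rule}

We say that a divisor $M$ of $N$ \emph{separates} $\x$ if no two positive entries of $\x$ have congruent indices modulo $M$. Every divisor $M\ge m$ separates $\x$, because the elements of $I$ are congruent modulo $M$ to $m$ consecutive integers.

Put $\mathbf u:=\z^{(M,0)}$ and $\mathbf v:=\z^{(M,1)}$. By Lemma \ref{lem}, with congruences modulo $M$,
\[
u_r=\sum_{k\equiv r}x_k,\qquad v_r=\sum_{k\equiv r}x_k\,\omega_N^k .
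\]

\medskip\noindent
\textbf{(1) Recognizing separation.}
Expanding both squares gives
\begin{equation}\label{defect}
u_r^2-|v_r|^2=\sum_{\substack{k<\ell\\ k\equiv\ell\equiv r}}x_k\,x_\ell\,\bigl|\omega_N^k-\omega_N^\ell\bigr|^2 .
\end{equation}
All terms on the right are non-negative, and the numbers $\omega_N^0,\dots,\omega_N^{N-1}$ are distinct. The sum therefore vanishes exactly when the class $r$ contains at most one index of a positive entry. Hence
\begin{equation}\label{test}
M\text{ separates }\x\quad\Longleftrightarrow\quad |v_r|^2=u_r^2\ \text{ for all }r .
\end{equation}

\medskip\noindent
\textbf{(2) Reading off the vector.}
If $M$ separates $\x$, then $r=k\bmod M$ matches the positive entries $x_k$ one-to-one with the positive entries $u_r$, and
\begin{equation}\label{read}
x_k=u_r,\qquad \omega_N^k=v_r/u_r .
\end{equation}
Binary search finds $k$ from $\omega_N^k$ in $\cO(\log N)$ steps. Indeed, the sign of the imaginary part decides between $k\le N/2$ and $k>N/2$, and the real part is strictly monotone in $k$ on each of these ranges.

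\begin{algorithm}[Sparse FFT by doubling]\label{alg}
\mbox{}\\
\textbf{Input:} access to $\widehat\x$, where $\x\in\R_+^N$ and $N=2^J$.
\begin{enumerate}
\item For $M=1,2,4,\dots$ compute
\[
\mathbf u:=\F_M^{-1}(\widehat x_{pN/M})_{p=0}^{M-1},\qquad
\mathbf v:=\F_M^{-1}(\widehat x_{1+pN/M})_{p=0}^{M-1},
\]
until $|v_r|^2=u_r^2$ for all $r$.
\item For each $r$ with $u_r>0$, find the index $k$ with $\omega_N^k=v_r/u_r$ and set $x_k:=u_r$.
\end{enumerate}
\textbf{Output:} $\x$, all other entries being zero.
\end{algorithm}

\begin{theorem}\label{main}
Algorithm \ref{alg} recovers every $\x\in\R_+^N$ without knowledge of its support length $m$. It reads fewer than $4m$ Fourier samples and takes $\cO(m\log N)$ operations.
\end{theorem}

\begin{proof}
By (\ref{test}), step 1 stops at the first power of two $M$ that separates $\x$. Thus $M\le N$ and $M<2m$, and the output is correct by (\ref{read}). The samples used at each level include those of all earlier levels, so at most $2M<4m$ samples are read. Since the lengths double, step 1 takes $\cO(M\log(2M))$ operations in total. Step 2 consists of at most $m$ divisions and binary searches.
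\end{proof}

Theorem \ref{main} contains the bounds of \cite{PW17} for all $1\le m\le N$, because
\[
m\log N\le m\,(1+\log m)\bigl(1+\log(N/m)\bigr)\qquad\text{and}\qquad m\log N\le N\log N .
\]

\begin{remark}
1. If the loop reaches $M=N$, then $\mathbf u=\F_N^{-1}\widehat\x$ can be returned at once, so the method becomes the ordinary inverse FFT. The earlier transforms need not be wasted. The radix-2 inverse FFT computes all vectors $\z^{(M,s)}$ with $0\le s<N/M$ by the recursion
\[
z_r^{(2M,s)}=\tfrac12\Bigl(z_{r\bmod M}^{(M,s)}+\omega_{2M}^{-r}\,z_{r\bmod M}^{(M,\,s+N/(2M))}\Bigr),
\]
and these include $\mathbf u$ and $\mathbf v$ for every $M<N$. If intermediate results are kept, step 1 is therefore a single radix-2 FFT that may be stopped early.

\smallskip
2. The operation count can be lowered to $\cO(m\log m+\log N)$. Find one index $k_0$ as above. For any other index $k$ in step 2 we have $\omega_N^k/\omega_N^{k_0}=\omega_N^d$ with $|d|\le N/2$ and $|d|<m$. Comparing $\re\omega_N^d$ with $\re\omega_N^D$ for $D=1,2,4,\dots$ gives the first such $D\ge|d|$. A binary search in $[-D,D]$ then gives $d$ modulo $N$. Both searches take $\cO(\log(2m))$ steps.

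\smallskip
3. The comparison with \cite{PW17} concerns the bounds in terms of $m$ and $N$. On particular vectors with long support the algorithm of \cite{PW17} can be faster. An example given there consists of four equidistant spikes, for which Algorithm \ref{alg} runs up to $M=N$.
\end{remark}

\section{Stability for noisy data}

Suppose that we are given $\widehat y_k=\widehat x_k+\varepsilon_k$ with $|\varepsilon_k|\le\delta$, where $\delta$ is known. In \cite{PW17}, stability is examined by experiments with random noise. We report no experiments and prove a worst-case estimate instead.

Algorithm \ref{alg} itself is meant for exact data, since the distances $|\omega_N^k-\omega_N^\ell|$ in (\ref{defect}) can be small. The remedy is to use the shifts
\[
S_M:=\{1,2,4,\dots,N/(2M)\},\qquad S_N:=\emptyset .
\]
For any two colliding indices, one of these shifts produces opposite phases. Geometrically growing shifts were used against noise in \cite{CLW13}, and a position is found one binary digit at a time in \cite[Section 4]{PW16}.

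Let $\widetilde\z^{(M,s)}$ be formed from $\widehat{\mathbf y}$ as $\z^{(M,s)}$ is formed from $\widehat\x$. Since $\sqrt M\,\F_M^{-1}$ is unitary,
\begin{equation}\label{noise}
\|\widetilde\z^{(M,s)}-\z^{(M,s)}\|_\infty\le\|\widetilde\z^{(M,s)}-\z^{(M,s)}\|_2\le\delta .
\end{equation}

\begin{algorithm}[Sparse FFT by doubling, noisy data]\label{alg2}
\mbox{}\\
\textbf{Input:} access to $\widehat{\mathbf y}\in\C^N$, noise bound $\delta$.
\begin{enumerate}
\item For $M=1,2,4,\dots$ compute $\widetilde{\mathbf u}:=\re\widetilde\z^{(M,0)}$ and $\widetilde\z^{(M,s)}$ for $s\in S_M$, until
\[
|\widetilde z_r^{(M,s)}|\ge\widetilde u_r-2\delta\qquad\text{for all }r\text{ and all }s\in S_M .
\]
\item For each $r$ with $\widetilde u_r>\delta$, start with $\kappa:=r$. For $P=M,2M,\dots,N/2$, replace $\kappa$ by $\kappa+P$ if
\[
\re\bigl(\omega_{2P}^{-\kappa}\,\widetilde z_r^{(M,N/(2P))}\bigr)<0 .
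\]
Then set $x'_\kappa:=\widetilde u_r$.
\end{enumerate}
\textbf{Output:} $\x'$, all other entries being zero.
\end{algorithm}

\begin{theorem}
Assume that every positive entry of $\x\in\R_+^N$ exceeds $2\delta$. Then $\x'$ and $\x$ have their nonzero entries at the same indices, and $\|\x'-\x\|_2\le\delta$. Algorithm \ref{alg2} reads $\cO(m\log(2N/m))$ samples and takes $\cO(m\log(2m)\log(2N/m))$ operations.
\end{theorem}

\begin{proof}
If $M$ separates $\x$, then $|z_r^{(M,s)}|=u_r$ for all $r$ and $s$, and the test in step 1 is passed by (\ref{noise}). Otherwise some class $r$ contains indices $k\ne\ell$ with $x_k,x_\ell>2\delta$. Their difference is an odd multiple of a power of two $P$ with $M\le P\le N/2$. For $s=N/(2P)\in S_M$ we get $\omega_N^{sk}=-\omega_N^{s\ell}$, so (\ref{alias}) gives
\[
|z_r^{(M,s)}|\le|x_k-x_\ell|+(u_r-x_k-x_\ell)<u_r-4\delta ,
\]
and the test fails by (\ref{noise}). Step 1 thus stops at the first $M$ that separates $\x$.

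For this $M$, we have $\widetilde u_r>\delta$ exactly when the class $r$ contains an index $k$ with $x_k>0$. In step 2, the equality $\kappa=k\bmod P$ holds initially, for $P=M$. Whenever it holds,
\[
\omega_{2P}^{-\kappa}\,z_r^{(M,N/(2P))}=x_k\,\omega_{2P}^{k-\kappa}=
\begin{cases}
x_k&\text{if }k\bmod 2P=\kappa,\\
-x_k&\text{if }k\bmod 2P=\kappa+P.
\end{cases}
\]
An error of at most $\delta$ cannot change the sign of the real part, so the update yields $\kappa=k\bmod 2P$. At the end $\kappa=k$. Consequently $\|\x'-\x\|_2\le\|\widetilde{\mathbf u}-\mathbf u\|_2\le\delta$.

Level $M$ uses $\log(2N/M)$ transforms of length $M$. Let $M_*$ be the power of two with $m\le M_*<2m$. Summing over the levels $2^{-i}M_*$, the total length of all transforms is at most
\[
\sum_{i\ge0}2^{-i}M_*\bigl(\log(2N/m)+i\bigr)=\cO(m\log(2N/m)).
\]
This bounds the number of samples and, up to a constant, the cost of the tests and of step 2. The FFTs contribute a further factor $\cO(\log(2m))$.
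\end{proof}

No method can identify the nonzero positions under a smaller threshold than $2\delta$. For $\delta>0$, the vectors $\mathbf 0$ and $(2\delta,0,\dots,0)$ are both consistent with the data $\widehat{\mathbf y}=(\delta,\dots,\delta)$.

\end{document}
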